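\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools,cite}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\QSp}{\mathbb{Q}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\df}{\coloneqq}
\newcommand{\transp}{^{\mathsf{T}}}
\DeclareMathOperator{\trace}{Tr}
\allowdisplaybreaks

\begin{document}

\title{Critical Exponents for Optimal Sensor Scheduling
under Intermittent Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a linear Gaussian plant whose sensors are queried one at a time and
lose their packets independently, at sensor-dependent rates. We determine, up to
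constant factors, how fast the optimal average cost diverges at the boundary of
the set of stabilizable loss rates. The plant is assumed to be hyperbolic, to
have a diagonalizable unstable part, and to satisfy a nonresonance condition,
which holds for almost every system with any prescribed pattern of modes seen by
the sensors. At a boundary point where a single sensor and a single real mode or
conjugate pair are critical, the cost at distance $\eps$ has order
$\eps^{-\kappa-\beta}(\log\frac1\eps)^{-\beta}$. Here $\kappa$ is $1$ or $2$, and
$\beta$ is the value of a deterministic, scale-invariant scheduling problem. We
find $\beta$ explicitly when the more reliable sensors are scalar and see
disjoint sets of modes. It need not be an integer, it can vary continuously
along a flat face of the boundary, and computing it in general is NP-hard.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{n} unstable plant observed over a lossy network can be
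stabilized only if packets are lost rarely enough. Much is known about where this
limit lies. A designer also needs to know how performance deteriorates on the way
to it. We study this question for several sensors sharing one link, after a
short review of earlier work.

\subsubsection*{Critical Loss Rates}
For one sensor, the existence of a critical loss rate was proved in
\cite{Sinopoli}. Its value was found for a large class of plants in \cite{Mo},
and in general in \cite{Park}, where it is shown to be affected by eigenvalues
whose ratios are roots of unity. Random measurement matrices, which cover
prescribed periodic or random schedules, are treated in \cite{Marelli}. For a
scalar plant with eigenvalue $a$ and loss rate $\lambda=(1-\eps)a^{-2}$, the mean
error variance is comparable to $\sum_u(\lambda a^2)^u=1/\eps$.

\subsubsection*{Scheduled Sensors}
Average cost scheduling without losses is studied in \cite{WuAra,Zhao}. For
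independent plants whose sensors send local estimates over lossy links,
\cite{WuDing} gives a sufficient condition for stability and an index policy, and
\cite{Liu} gives an exact stability condition for Markov channels. In these two
models the error covariance depends only on the age of the last packet of each
sensor.

\subsubsection*{The Critical Surface}
Hmedi, Carroll, and Arapostathis \cite{HCA} consider a single plant whose sensors
send raw measurements. For a static network, they show that the stabilizable
vectors of loss rates are bounded by a critical surface, and they remark that the
optimal cost diverges there \cite[Sec.~V]{HCA}. They also show that identical
scalar plants lose none of their stability region by sharing a link. One might
therefore expect the sensors not to interact near a face of the surface, and the
cost to grow like $1/\eps$ again. We know of no published determination of the
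rate.

In this work we find the rate, and the sensors do interact. Take
$A=\operatorname{diag}(2,4)$, with sensors $0$ and $1$ reading the two
coordinates. The stabilizable set is the rectangle
$[0,\frac14)\times[0,\frac1{16})$. If $\lambda_1<\frac1{16}$ is fixed and
$\lambda_0=\frac{1-\eps}4$, our results show that the optimal cost has order
\begin{equation}\label{E-ex}
\eps^{-1-\beta}\bigl(\log\tfrac1\eps\bigr)^{-\beta}\,,\qquad
\beta\,=\,\log_2\frac{4(1-\lambda_1)}{1-4\lambda_1}\,\in\,[2,\log_25)\,.
\end{equation}
Informally, the cost comes from outages of sensor $0$ that last about $1/\eps$
steps. During an outage the faster mode must be measured each time the elapsed
time doubles, starting after about $\log\frac1\eps$ steps. Each of these
interruptions multiplies the expected cost by a constant. For coupled sensors,
the best pattern of interruptions is an optimization problem of its own.

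Our results hold under Assumption~\ref{A2.1}. Besides the usual controllability
and detectability conditions, it asks for a hyperbolic plant with a
diagonalizable, nonresonant unstable part. Nonresonance holds for almost all
parameter values, whichever modes each sensor sees. The sensors may be
vector-valued and may overlap arbitrarily.
\begin{itemize}
\item At every regular point of the critical surface (Definition~\ref{D3.1}), the
optimal cost has order $\eps^{-\kappa-\beta}(\log\frac1\eps)^{-\beta}$, with an
explicit $\kappa\in\{1,2\}$. For almost every system, almost every point of the
surface is regular.
\item The exponent $\beta$ is the value of a deterministic problem defined by
weighted matchings between measurements and modes. It is positive exactly when
some mode is faster than the critical one.
\item If the sensors that are more reliable than the critical one are scalar and
see disjoint sets of modes, then $\beta$ is given by the roots of explicit
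polynomials. With overlapping sensors, computing $\beta$ is NP-hard.
\end{itemize}

The approximation of singular values by optimal matchings comes from max-plus
algebra \cite{DeSchutter,Hook}. Subtracting known modes from a measurement is the
successive decoding idea used in \cite{Park}.

Section~\ref{S2} gives the model and Section~\ref{S3} states the main theorem.
The lower bound is proved in Section~\ref{S4} and a matching schedule is built in
Section~\ref{S5}. Section~\ref{S6} evaluates the exponent in special cases, and
Section~\ref{S7} concludes.

\subsection{Notation}
The spectral radius of $A$ is $\rho(A)$, and $v^*$ is the conjugate transpose of
$v$. A \emph{term} of a determinant is a summand of its expansion over
permutations. The letters $c$ and $K$ denote positive constants that may change
from line to line. They may depend on the system, the initial law, and the chosen
point of the critical surface, but not on $\eps$, time, or the policy. Statements
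involving $\eps$ are meant for all sufficiently small $\eps>0$, and
$L\df\log\frac1\eps$.

\section{Plant, Sensor, and Loss Model}\label{S2}

We use the model of \cite[Sec.~V]{HCA}. The plant is
\[
X_{t+1}\,=\,AX_t+BU_t+DW_t\,,\qquad X_t\in\mathbb{R}^d\,,
\]
where the $W_t$ are i.i.d.\ standard Gaussian vectors, independent of the
Gaussian vector $X_0$. At time $t$ the controller chooses $U_t$ and a sensor $Q_t$
in a finite set $\QSp$, using everything it has observed. The packet is lost with
probability $\lambda_{Q_t}\in[0,1)$, independently of everything else. Otherwise
it is received at time $t+1$ and contains
\[
Y_{t+1}\,=\,C_{Q_t}X_{t+1}+F_{Q_t}W_{t+1}\,,\qquad
\text{where }F_qF_q\transp\succ0\,,\quad DF_q\transp=0\,.
\]
Given $R,M\succ0$ and query costs $r_q\ge0$, let
\[
J^*(\lambda)\,\df\,\inf\,\limsup_{T\to\infty}\frac1T\,\Exp\sum_{t<T}
\bigl(r_{Q_t}+X_t\transp RX_t+U_t\transp MU_t\bigr)\,,\qquad
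\Lambda_s\,\df\,\{\lambda: J^*(\lambda)<\infty\}\,,
\]
where the infimum is over all policies. The quantity $\varrho^*_\lambda$ of
\cite{HCA} differs from $J^*(\lambda)$ by a constant.

We call the sequence of queries and their outcomes (lost or received) the
\emph{record}. The error covariance $\Sigma_t$ of the Kalman estimate
$\widehat X_t$ is a function of the record. For a given policy, put
\[
\varrho\,\df\,\limsup_{T\to\infty}\frac1T\sum_{t<T}\Exp\trace\Sigma_t\,.
\]
Since $R\succ0$, the cost of the policy is at least $c\varrho$. Conversely, take a
query rule that depends only on the record, and let $U_t=-G\widehat X_t$ with
$A-BG$ stable. Then $X_{t+1}=(A-BG)X_t+BG(X_t-\widehat X_t)+DW_t$, so the cost is
at most $K(1+\varrho)$. It thus suffices to estimate $\varrho$.

\subsection{Modes and nonresonance}

Suppose that $A$ is diagonalizable on its unstable subspace. Fix a basis
$(v_i)_{i\in I}$ of eigenvectors of that subspace, with eigenvalues $a_i$,
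$|a_i|>1$. We take $v_i$ real if $a_i$ is real, and the others in conjugate pairs.
The elements of $I$ are called \emph{modes}. Put
\[
\alpha_i\,\df\,\log|a_i|\,,\qquad \Gamma\,\df\,\operatorname{diag}(a_i)\,,\qquad
H_q\,\df\,[\,C_qv_i\,]_{i\in I}\,.
\]
The rows of $H_q$ are the \emph{outputs} of sensor $q$. An output \emph{sees} mode
$i$ if its $i$th entry is nonzero, and $I_q$ is the set of modes seen by some
output of $q$. An \emph{observation matrix of span $n$} is a stack of matrices
$H_{q_j}\Gamma^{-u_j}$ with distinct integers $u_j\in[0,n]$.

\begin{assumption}\label{A2.1}
The following are in force in all statements about $J^*$ and $\Sigma_t$.
\begin{itemize}
\item[(i)] $(A,B)$ is stabilizable and $(A,D)$ is controllable.
\item[(ii)] $\rho(A)>1$, no eigenvalue of $A$ has modulus $1$, $A$ is
diagonalizable on its unstable subspace, and every mode is seen by some sensor.
\item[(iii)] (Nonresonance.) There is $K_0\ge1$ such that, for all $n\ge2$, every
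minor of an observation matrix of span $n$ is at least $n^{-K_0}$ times each of
its terms in modulus.
\end{itemize}
\end{assumption}

Condition (iii) excludes cancellations such as those caused by the eigenvalue
cycles of \cite{Park}.

\begin{lemma}\label{L2.1}
Fix the numbers of real modes and of conjugate pairs, and the positions of the
zeros in the matrices $H_q$. Then (iii) holds for Lebesgue almost all values of
the $a_i$ and of the other entries of the $H_q$. It always holds if each output
sees at most one mode. It also always holds if different outputs see disjoint
sets of modes, and the modes seen by each output have distinct positive
eigenvalues.
\end{lemma}

\begin{IEEEproof}
Write each free real parameter as $\pm e^{y}$ and each free complex parameter as
$e^{y+\mathrm{i}y'}$. Fix the signs, and collect the real variables in
$y\in\mathbb{R}^P$. A minor of span $n$ with $m\ge1$ nonzero terms has the form
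$f=\sum_{k=1}^m\pm e^{\nu_k\cdot y}$. Here $m\le d!$, and the entries of $\nu_k$
are Gaussian integers of modulus at most $2n$. The $\nu_k$ are distinct, because
two permutations assign different rows to some column, and different rows differ
in the output or in the power of $\Gamma$.

Restrict $f$ to a line $y=y_0+te$, where $e=(1,10n,\dots,(10n)^{P-1})$. The
frequencies $\nu_k\cdot e$ are distinct Gaussian integers of modulus at most
$n^K$, so their Vandermonde determinant has modulus at least $1$. Let $F(t)$ be
the largest modulus of a term. Then
\[
\max_{j<m}|f^{(j)}(t)|\,\ge\,n^{-K}F(t)\,,\qquad
\max_{j\le m}|f^{(j)}(t)|\,\le\,n^{K}F(t)\,,
\]
and $\log F$ is $n^K$-Lipschitz. Hence there is $K_1$, depending only on $d$ and
$P$, with the following property. On each interval of length $n^{-K_1}$, the real
or the imaginary part of some $f^{(j)}$, $j<m$, has modulus at least
$n^{-K_1}\max F$ throughout.

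We now use the sublevel set estimate \cite{CCW}: if a smooth real function
satisfies $|g^{(j)}|\ge\mu$ on an interval, with $j\ge1$, then $\{|g|\le\delta\}$
has measure at most $(\delta/\mu)^{1/j}$ times a constant depending on $j$. For
$K_0>K_1$, the set where $|f|\le n^{-K_0}F$ therefore fills a fraction at most
$Kn^{K_1-(K_0-K_1)/d!}$ of each interval (it is empty if $j=0$). By Fubini's
theorem its measure in any fixed ball obeys the same bound. There are at most
$Kn^d$ minors of span $n$. For large $K_0$, the Borel--Cantelli lemma gives (iii)
for almost every $y$ and all large $n$. A minor of span $n$ also has every larger
span, so increasing $K_0$ covers the remaining $n$.

If each output sees at most one mode, a minor has at most one nonzero term. In
the last case, a minor with a nonzero term is, up to the gains, a product of
determinants $\det[b_i^{u_j}]_{i,j\le k}$ with $b_1>\dots>b_k>0$ and
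$u_1>\dots>u_k\ge0$. Such a determinant is $\prod_{i<j}(b_i-b_j)$ times a Schur
polynomial, which has nonnegative coefficients and contains the monomial
$\prod_ib_i^{u_i-k+i}$ \cite{Macdonald}. It is therefore at least a constant times
its largest term $\prod_ib_i^{u_i}$.
\end{IEEEproof}

\subsection{Elementary covariance bounds}

Let $x_t\in\mathbb{C}^I$ be the coordinates of the unstable component of $X_t$.
Let $\xi_i(t)$ be the error variance of the $i$th coordinate, and put
$\xi_J\df\sum_{i\in J}\xi_i$. To bound these from above, we may regard the record
as deterministic, set the controls and the initial mean to zero, and exhibit any
linear estimator. We do so without further mention. The stable component then has
bounded variance, so $\trace\Sigma_t\le K(1+\xi_I(t))$.

\begin{lemma}\label{L2.2}
The following hold for every record.
\begin{itemize}
\item[(a)] $\xi_i(t+u)\le K|a_i|^{2u}(1+\xi_i(t))$ for $u\ge0$.
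\item[(b)] For $0\le u\le t$, the vector $x_{t-u}-\Gamma^{-u}x_t$ has variance at
most $K$. A packet received from $q$ at time $t-u$ equals $H_q\Gamma^{-u}x_t$ up
to an error of variance at most $K$.
\item[(c)] If $d$ packets of sensor $q$ were received in the last $m$ steps, then
$\xi_{I_q}(t)$ is bounded by a constant depending on $m$.
\item[(d)] Let $d\le\sigma\le t$, and let $(t_j,q_j)$ be the times and sensors of
all receptions in $(\sigma,t]$. For each unit vector $v\in\mathbb{C}^I$,
\[
\trace\Sigma_t\,\ge\,c\,\Bigl(|\Gamma^{\sigma-t}v|^2
+\sum_j|H_{q_j}\Gamma^{t_j-t}v|^2\Bigr)^{-1}.
\]
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Parts (a) and (b) follow by summing geometric series of noise variances. For (c),
take an output of $q$ that sees $k$ modes. Its values at $k$ different times give
a $k\times k$ minor with nonzero terms. By nonresonance this minor is nonzero, and
there are finitely many such minors for each $m$. Now use (b).

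For (d), controllability of $(A,D)$ gives $\Sigma_t\succeq cI_d$ for all $t\ge d$
and all records \cite[Lemma~III.1]{HCA}. In a prediction step,
$(Aw)^*(A\Sigma A\transp+DD\transp)^{-1}Aw\le w^*\Sigma^{-1}w$ for all $w$. A
reception adds $C_q\transp(F_qF_q\transp)^{-1}C_q$ to the inverse covariance. Let
$w$ be the vector of the unstable subspace with coordinates $v$. Iterating from
$\sigma$ to $t$ bounds $w^*\Sigma_t^{-1}w$ by $K$ times the expression in
parentheses. Finally, $\trace\Sigma_t\ge|w|^2/(w^*\Sigma_t^{-1}w)$.
\end{IEEEproof}

\section{The Critical Exponent}\label{S3}

Let $\underline\lambda_i\df\min\{\lambda_q: i\in I_q\}$. We show below that the
critical surface is given by $\max_i|a_i|^2\underline\lambda_i=1$.

\begin{definition}\label{D3.1}
A point $\lambda$ of this surface is \emph{regular} if
\begin{itemize}
\item[(i)] the set $I_{\mathrm c}$ of modes attaining the maximum is one real mode
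or one conjugate pair, whose modulus we denote by $a=e^\alpha$; and
\item[(ii)] exactly one sensor, which we label $0$, has loss rate $a^{-2}$.
\end{itemize}
We put $\kappa=2$ if $I_{\mathrm c}$ is a pair seen by exactly one output of
sensor $0$, and $\kappa=1$ otherwise. The point $\lambda^\eps$ is obtained from
$\lambda$ by lowering $\lambda_0$ to $(1-\eps)a^{-2}$.
\end{definition}

If only conjugate modes have equal moduli, the points that are not regular lie in
finitely many affine subspaces of codimension two.

Fix a regular point. Call a sensor $q\ne0$ \emph{reliable} if $\lambda_q<a^{-2}$.
Let $\cR$ be the set of reliable sensors, and put
\[
V\,\df\,\bigcup_{q\in\cR}I_q\,,\qquad p\,\df\,|V|\,,\qquad
w_q\,\df\,\log\frac{1-\lambda_q}{a^{-2}-\lambda_q}\,>\,0\quad(q\in\cR)\,.
\]
We call $w_q$ the \emph{price} of a reception from $q$. The critical modes are
seen by sensor $0$ and lie outside $V$. Every mode outside $V\cup I_{\mathrm c}$
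has $\underline\lambda_i\ge a^{-2}$, and hence modulus less than $a$.

\subsection{A matching formula for the covariance}

A \emph{row} consists of a real date and a subset of $V$, its support. A
\emph{reception} from $q\in\cR$ contributes one row for each output of $q$,
supported on the modes that this output sees. A \emph{reset} contributes $p$ rows
with a common date and supports $\{i\}$, $i\in V$. A \emph{burst} consists of $p$
receptions from every reliable sensor, with a common date. Its price is
$\omega_0\df p\sum_{q\in\cR}w_q$.

A \emph{table} is a finite family of rows containing a reset or a burst. At a time
$t$ that precedes none of its dates, the \emph{age} of a row is $t$ minus its
date. A $k$-matching assigns $k$ distinct modes to distinct rows whose supports
contain them. Assigning mode $i$ to a row of age $u$ has weight $\alpha_iu$. Let
$\mu_k$ be the least total weight of a $k$-matching. The \emph{height} of the
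table at time $t$ is
\[
\cE\,\df\,\mu_p-\mu_{p-1}\,,
\]
or $0$ if $p=0$. For a reset alone, of age $u$, it equals $u\max_{i\in V}\alpha_i$.

\begin{lemma}\label{L3.1}
The height has the following properties.
\begin{itemize}
\item[(a)] Adding rows does not increase it.
\item[(b)] If the table contains a reset or a burst dated $s$, then replacing all
rows dated $s$ or earlier by one reset dated $s$ does not change it.
\item[(c)] Changing each age by at most $\Delta$ changes it by at most $K\Delta$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
For (a), mark the larger table by primes. Take an optimal $p$-matching
$\mathcal M$ of the smaller table and an optimal $(p-1)$-matching $\mathcal M'$ of
the larger one. From the mode missed by $\mathcal M'$, follow edges of
$\mathcal M$ and $\mathcal M'$ alternately. The path ends at a row not used by
$\mathcal M'$, and all its rows belong to the smaller table. Exchanging the edges
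along it gives $\mu'_p+\mu_{p-1}\le\mu_p+\mu'_{p-1}$.

For (b), any set of modes can be assigned to distinct rows of a reset, or of a
burst, and older rows weigh more. So no $\mu_k$ changes. Part (c) holds because a
matching has at most $p$ edges.
\end{IEEEproof}

\begin{lemma}\label{L3.2}
Let $\sigma\le t\le\sigma+n$ with $n\ge2$. Let $\cE$ be the height at time $t$ of
a reset dated $\sigma$ together with some of the actual receptions from reliable
sensors in $(\sigma,t]$. Then
\[
\xi_V(t)\,\le\,n^K\bigl(1+\xi_V(\sigma)\bigr)e^{2\cE}\,.
\]
If $\sigma\ge d$ and there are no other receptions in $(\sigma,t]$, then
$\trace\Sigma_t\ge n^{-K}e^{2\cE}$.
\end{lemma}

\begin{IEEEproof}
The case $p=0$ is trivial. Otherwise, restrict $\Gamma$ and the $H_q$ to the modes
in $V$. Let $O$ be the stack of $\Gamma^{\sigma-t}$ and of the matrices
$H_{q_j}\Gamma^{t_j-t}$ for the chosen receptions. It has at most $Kn$ rows.

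The nonzero terms of the $k\times k$ minors of $O$ correspond to $k$-matchings,
and have modulus $e^{-\text{weight}}$ up to constant factors. Nonresonance applies
to these minors after expanding along the rows of $\Gamma^{\sigma-t}$. So the sum
$m_k$ of their squared moduli satisfies $|\log m_k+2\mu_k|\le K\log n$. By the
Cauchy--Binet formula, $\trace(O^*O)^{-1}=m_{p-1}/m_p$, which is within a factor
$n^K$ of $e^{2\cE}$.

By Lemma~\ref{L2.2}(b), the estimate at time $\sigma$ and the chosen packets give
$O$ times the $V$-part of $x_t$, up to an error of total variance at most
$Kn(1+\xi_V(\sigma))$. Least squares gives the upper bound. For the lower bound,
apply Lemma~\ref{L2.2}(d) to a unit vector that minimizes $|Ov|$.
\end{IEEEproof}

\subsection{A deterministic scheduling problem}

\begin{definition}\label{D3.2}
A \emph{plan} is a locally finite family of receptions from reliable sensors, with
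real dates $1\le s_1\le s_2\le\dotsb$. Its height $\cE(s)$ is the height at time
$s$ of a reset dated $1$ together with the receptions dated $s$ or earlier. The
plan is \emph{feasible up to $S$} if
\[
\cE(s)\,\le\,\alpha s\qquad\text{for }1\le s<S\,.
\]
We let $\omega(S)$ be the least total price of such a plan, and define
\begin{equation}\label{E-beta}
\beta\,\df\,\lim_{S\to\infty}\frac{\omega(S)}{\log S}\,.
\end{equation}
\end{definition}

Feasibility says that the modes in $V$ never overtake a critical mode that has
been unobserved since time $0$. The problem involves only the moduli of the
eigenvalues, the zero pattern of the $H_q$, and the prices.

\begin{lemma}\label{L3.3}
The limit in \eqref{E-beta} exists, and the following hold.
\begin{itemize}
\item[(a)] $\beta\log S-\omega_0\le\omega(S)\le\beta\log S$ for all $S\ge1$.
\item[(b)] $\beta>0$ if and only if $a<\rho(A)$.
\item[(c)] For each $\eps$ there is a plan, feasible at all times, whose
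receptions in any interval $[s,s']\subset[1,\infty)$ have total price at most
$(\beta+3\omega_0/L)\log(s'/s)+6\omega_0$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Bursts at the dates $(1+\alpha/\log\rho(A))^k$ form a feasible plan, so $\omega$
is finite. The minimum is attained because the possible total prices form a
discrete set. Clearly $\omega$ is nondecreasing.

Take a plan feasible up to $SS'$. Its receptions dated before $S$ have price at
least $\omega(S)$. Now insert a reset at $S$, delete the older rows, and divide
all dates by $S$. By Lemma~\ref{L3.1} and homogeneity of the height, the result is
feasible up to $S'$. So the receptions dated in $[S,SS')$ have price at least
$\omega(S')$. Conversely, we can join a plan feasible up to $S$, a burst at $S$,
and a plan feasible up to $S'$ with its dates multiplied by $S$. Hence
\[
\omega(S)+\omega(S')\,\le\,\omega(SS')\,\le\,\omega(S)+\omega(S')+\omega_0\,.
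\]
Fekete's lemma gives the limit and (a). By (a), $\beta=0$ exactly when the empty
plan is always feasible, that is, when $\alpha_i\le\alpha$ for all $i\in V$. This
proves (b).

For (c), take an optimal plan up to $S=1/\eps$. By the previous paragraph, its
price in $[s,s')\subset[1,S)$ is at most
$\omega(S)-\omega(s)-\omega(S/s')\le\beta\log(s'/s)+2\omega_0$. Repeat it, dilated
and preceded by a burst, on each interval $[S^k,S^{k+1})$. An interval $[s,s']$
meets at most $2+\log(s'/s)/L$ of these.
\end{IEEEproof}

\subsection{The main theorem}

\begin{theorem}\label{T3.1}
Under Assumption~\ref{A2.1} the following hold.
\begin{itemize}
\item[(a)] $\Lambda_s=\{\lambda:|a_i|^2\underline\lambda_i<1\text{ for all }i\in I\}$.
\item[(b)] For each regular point $\lambda$ there are $c,K>0$ such that, for all
sufficiently small $\eps>0$,
\[
c\,\Phi\,\le\,J^*(\lambda^\eps)\,\le\,K\Phi\,,\qquad
\Phi\,\df\,\eps^{-\kappa}\bigl(\eps\log\tfrac1\eps\bigr)^{-\beta}\,.
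\]
\end{itemize}
\end{theorem}

Part (a) has the form one expects from \cite{Mo,Park,Marelli,Liu}, and serves to
locate the surface. The main result is part (b). Both are proved in the next two
sections. Except in the proofs of part (a), the loss rates are from now on
$\lambda^\eps$, so that $\lambda_0a^2=1-\eps$.

\section{A Lower Bound for All Policies}\label{S4}

Fix any policy and let $n\df\lfloor1/\eps\rfloor$. Let $\mathcal N_\sigma$ be the
event that no sensor outside $\cR$ delivers a packet in $(\sigma,\sigma+n]$. The
next lemma says that during such an outage the policy either pays for a feasible
plan or incurs a very large error.

\begin{lemma}\label{L4.1}
For every $\sigma\ge d$,
\[
a^{2n}\,\Prob(\mathcal N_\sigma)+\eps^3\sum_{t=1}^n\Exp\trace\Sigma_{\sigma+t}
\,\ge\,c\,(\eps L)^{-\beta}\,.
\]
\end{lemma}

\begin{IEEEproof}
Let $\widetilde\Prob$ be the law obtained by running the same policy with altered
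loss rates after time $\sigma$. A reliable sensor now has loss rate
$a^2\lambda_q$, and every other sensor loses all its packets.

For an outcome of one query that is possible under $\widetilde\Prob$, consider
$a^2$ times the ratio of its true and altered probabilities. This number is $1$
for a loss and $e^{w_q}$ for a reception if $q\in\cR$. It is
$a^2\lambda_q\ge1-\eps$ if $q\notin\cR$. Let $P_t$ be the total price of the
receptions in $(\sigma,\sigma+t]$. Since $(1-\eps)^n\ge\frac14$, every
nonnegative function $Z$ of the history up to time $\sigma+t$ satisfies
\begin{equation}\label{E-tilt}
a^{2t}\,\Exp[Z]\,\ge\,\tfrac14\,\widetilde\Exp\bigl[Ze^{P_t}\bigr]\,,
\qquad t\le n\,.
\end{equation}

Let $\mathcal B$ be the event that $\trace\Sigma_{\sigma+t}\le\eps^{-\beta-3}a^{2t}$
for all $1\le t\le n$. If $\widetilde\Prob(\mathcal B)\le\frac12$, then
\eqref{E-tilt} gives
\[
\sum_{t=1}^n\Exp\trace\Sigma_{\sigma+t}\,\ge\,\tfrac14\,\widetilde\Exp
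\sum_{t=1}^na^{-2t}\trace\Sigma_{\sigma+t}\,\ge\,\tfrac18\,\eps^{-\beta-3}\,,
\]
which suffices.

Suppose that $\widetilde\Prob(\mathcal B)>\frac12$, and note that
$\widetilde\Prob(\mathcal N_\sigma)=1$. On $\mathcal B\cap\mathcal N_\sigma$,
consider a reset dated $\sigma$ and the receptions in $(\sigma,\sigma+t]$. By
Lemma~\ref{L3.2}, their height at time $\sigma+t$ is at most $\alpha(t+\ell)$,
where $\ell=KL$. This holds for integer $t\in[0,n]$, and then for real $t$ by
Lemma~\ref{L3.1}(c), with a larger $K$. The change of time $s=1+t/\ell$ turns the
receptions into a plan feasible up to $1+n/\ell$. By Lemma~\ref{L3.3}(a),
$e^{P_n}\ge c(\eps L)^{-\beta}$ on this event. Now apply \eqref{E-tilt} with
$t=n$ and $Z$ the indicator of $\mathcal N_\sigma$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the lower bound in Theorem~\ref{T3.1}(b)]
Let $\mathcal A(\sigma,t)$ be the event that, in $(\sigma,t]$, sensor $0$ delivers
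fewer than $\kappa$ packets and the other sensors outside $\cR$ deliver none. On
this event some unit vector supported on $I_{\mathrm c}$ is annihilated by every
matrix $H_{q_j}\Gamma^{t_j-t}$ in Lemma~\ref{L2.2}(d). Indeed, reliable sensors do
not see $I_{\mathrm c}$, and if $\kappa=2$ one packet of sensor $0$ imposes one
linear condition in dimension two. Hence $\trace\Sigma_t\ge ca^{2(t-\sigma)}$ on
$\mathcal A(\sigma,t)$. A sum of distinct powers of $a^2$ is comparable to its
largest term, so
\begin{equation}\label{E-sum}
\Exp\trace\Sigma_t\,\ge\,c\sum_{u=0}^{t-d}a^{2u}\,
\Prob\bigl(\mathcal A(t-u,t)\bigr)\,.
\end{equation}

Let $f_u$ be the infimum, over all times $\sigma$, pasts, and policies, of the
conditional probability of $\mathcal A(\sigma,\sigma+u)$. Since $\lambda_0$ is the
least loss rate outside $\cR$, the conditional probability that these sensors
deliver nothing in $u$ steps is at least $\lambda_0^u$. Thus $f_u\ge\lambda_0^u$.
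Let $\lambda'>a^{-2}$ be the least loss rate outside $\cR\cup\{0\}$, or $1$ if
there is no such sensor. If $\kappa=2$, conditioning on the first query gives
\[
f_u\,\ge\,\min\bigl\{\lambda_0f_{u-1}+(1-\lambda_0)\lambda_0^{u-1},\,
\lambda'f_{u-1}\bigr\}\,\ge\,\lambda_0f_{u-1}+c\lambda_0^{u-1}\,.
\]
In both cases $f_u\ge cu^{\kappa-1}\lambda_0^u$. For $2n<u\le3n$ it follows that
\[
a^{2u}\,\Prob\bigl(\mathcal A(\sigma,\sigma+u)\bigr)
\,\ge\,a^{2u}\,\Prob(\mathcal N_\sigma)f_{u-n}
\,\ge\,c\,n^{\kappa-1}a^{2n}\,\Prob(\mathcal N_\sigma)\,.
\]
By \eqref{E-sum}, the upper long-run average over $\sigma$ of
$a^{2n}\Prob(\mathcal N_\sigma)$ is therefore at most $K\eps^\kappa\varrho$.
Averaging Lemma~\ref{L4.1} gives
$(K\eps^\kappa+\eps^2)\varrho\ge c(\eps L)^{-\beta}$, and so $\varrho\ge c\Phi$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of necessity in Theorem~\ref{T3.1}(a)]
With probability at least $\underline\lambda_i^{\,u}$, no sensor that sees mode
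$i$ delivers in $(t-u,t]$. As in \eqref{E-sum},
$\Exp\trace\Sigma_t\ge c\sum_{u\le t-d}(|a_i|^2\underline\lambda_i)^u$. This tends
to infinity if $|a_i|^2\underline\lambda_i\ge1$.
\end{IEEEproof}

\section{A Schedule of Optimal Order}\label{S5}

We build the schedule from subroutines, adding one sensor at a time. Only the step
that adds sensor $0$ changes the order of the cost.

\subsection{Routines}

For $J\subset I$, let $z_J$ be the largest of $1$ and the numbers $|a_i|^2$,
$i\notin J$.

\begin{definition}\label{D5.1}
A \emph{$J$-routine of order $\Omega\ge1$} is a query rule with a stopping time
$T$, both depending only on the record since its start. Counting time from the
start, we require that, whatever the earlier record,
\begin{equation}\label{E-routine}
\Exp\,z^T\le K\,,\qquad \xi_J(T)\le K\,,\qquad
\Exp\sum_{t=0}^T\xi_J(t)\,\le\,K\Omega\bigl(1+\xi_J(0)\bigr)\,,
\end{equation}
where $K$ and $z>z_J$ do not depend on $\eps$.
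\end{definition}

Stopping at once is a $\varnothing$-routine of order $1$.

\begin{lemma}\label{L5.1}
Suppose that there is a $J$-routine of order $\Omega$. Let $q$ be a sensor whose
loss rate does not depend on $\eps$ and satisfies $\lambda_qz_J<1$. Then there is
a routine of order $\Omega$ for $J'=J\cup I_q$, which uses no new sensor other
than $q$.
\end{lemma}

\begin{IEEEproof}
A round consists of $m$ queries to $q$ followed by the $J$-routine, whose duration
we denote by $T_1$. The round is \emph{good} if at least $d$ of these $m$ packets
arrive and $T_1\le m'$. We stop after the first good round.

Choose $y\in(z_J,z)$ with $\lambda_qy<1$. Then
\[
\Exp\bigl[y^{m+T_1};\text{ not good}\bigr]
\,\le\,Ky^m\bigl(m^d\lambda_q^{m-d}+(y/z)^{m'}\bigr)\,\le\,\tfrac12
\]
if first $m$ and then $m'$ are chosen large. If round $k\ge0$ starts at time
$\sigma_k$, we get $\Exp[y^{\sigma_k};\text{ round $k$ occurs}]\le2^{-k}$. This
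gives the first condition in \eqref{E-routine}, with $y$ in place of $z$. The
second follows from Lemma~\ref{L2.2}(c) and the same condition for $J$.

By Lemma~\ref{L2.2}(a) and \eqref{E-routine} for $J$, we have
$1+\xi_{J'}(\sigma_k)\le K(1+\xi_{J'}(0))z_J^{\sigma_k}$. For the same reasons,
the conditional expectation of the sum of $\xi_{J'}$ over round $k$ is at most
$K\Omega(1+\xi_{J'}(\sigma_k))$. Summing over $k$ gives the third condition.
\end{IEEEproof}

The routines we construct for nonempty sets have $T\ge1$. Suppose that an
$I$-routine of order $\Omega$ is repeated forever. At most $t+1$ runs start by
time $t$, and all but the first start with $\xi_I\le K$. Hence
\begin{equation}\label{E-repeat}
\varrho\,\le\,K\Omega\,.
\end{equation}

\begin{IEEEproof}[Proof of sufficiency in Theorem~\ref{T3.1}(a)]
Start from $J=\varnothing$. Repeatedly apply Lemma~\ref{L5.1} to a sensor of least
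loss rate among those that see a given fastest mode outside $J$. This yields an
$I$-routine, and \eqref{E-repeat} applies.
\end{IEEEproof}

Return to the regular point. While $z_J>a^2$, the procedure just described
selects reliable sensors. Once $z_J=a^2$, Lemma~\ref{L5.1} applies to every
reliable sensor. So there is a $V$-routine of order $1$ that uses only reliable
sensors and has $z>a^2$. We call it a \emph{refresh}.

\subsection{Waiting for the critical sensor}

A \emph{search with offset $\theta\ge0$} is a rule that obtains one packet from
sensor $0$. The offset is needed only when $\kappa=2$, where it accounts for the
growth of the critical modes during the previous search. Put
\[
\ell\df L+\theta\,,\qquad b\df\Bigl\lfloor\frac{L}{2\log\rho(A)}\Bigr\rfloor\,,
\qquad h\df\lceil\sqrt L\,\rceil\,,
\]
and let $\nu$ be a large integer, independent of $\eps$ and $\theta$, to be chosen
below. Let $(s_j,q_j)_{j\ge1}$ be the plan of Lemma~\ref{L3.3}(c). Define
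\[
\bar t_j\df\nu b+\ell(s_j-1)\,,\qquad
t_j\df\max\bigl\{\lfloor\bar t_j\rfloor+1,\ t_{j-1}+h\bigr\}\,,\qquad
t_0\df-\infty\,.
\]
Counting time from its start, the search has the following tasks.
\begin{itemize}
\item At each of the times $0,b,\dots,\nu b$, run a refresh.
\item At time $t_j$, query $q_j$ until a packet arrives, but at most $h$ times. If
all $h$ packets are lost, run a refresh.
\end{itemize}
A task that falls due before an earlier task has finished is dropped. By the
spacing of the $t_j$, the earlier task is then running a refresh. Whenever no task
is running, we query sensor $0$. The search ends at the time $g$ of the first
reception from sensor $0$. If $V=\varnothing$, all tasks and refreshes are omitted.

\begin{lemma}\label{L5.2}
Let $\beta'\df(1+1/L)(\beta+3\omega_0/L)$. For a suitable $\nu$, the following
hold uniformly in $\theta$ and in the earlier record.
\begin{itemize}
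\item[(a)] $\Prob(g\ge u)\le K\lambda_0^u(1+u/\ell)^{\beta'}$ for all $u\ge1$.
\item[(b)] Let $e$ be the end of the opening refresh, and $g'$ the end of a
further refresh started at time $g$. Then
\[
\Exp\sum_{t=e}^{g'}\bigl(a^{2t}+a^{-2\theta}\xi_V(t)\bigr)\,\le\,K\Psi(\theta)\,,
\qquad\Psi(\theta)\df\frac1\eps\Bigl(1+\frac1{\eps(L+\theta)}\Bigr)^{\beta'}.
\]
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Sample in advance, independently, the outcomes that each task would see if it were
run, and the outcomes of the successive queries to sensor $0$. Let $T_k$ range
over the resulting durations of the tasks due before time $u$. If $g>u$, then at
least the first $u-\sum_kT_k$ queries to sensor $0$ fail. Therefore
\[
\Prob(g>u)\,\le\,\lambda_0^u\prod_k\Exp\,\lambda_0^{-T_k}\,.
\]
Each of the $\nu+1$ initial refreshes contributes a bounded factor, because
$\lambda_0^{-1}\to a^2<z$. A planned task for sensor $q$ contributes at most
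\[
\frac{1-\lambda_q}{\lambda_0-\lambda_q}+K\Bigl(\frac{\lambda_q}{\lambda_0}\Bigr)^h
\,\le\,e^{w_q}+K\eps+Ke^{-c\sqrt L}\,\le\,e^{(1+1/L)w_q}\,.
\]
The planned tasks due before $u$ have $s_j\le1+u/\ell$. Lemma~\ref{L3.3}(c) now
gives (a).

For (b), we first bound the delays. By Lemma~\ref{L3.3}(c), for $i\le j$ we have
$j-i\le K(1+\log(s_j/s_i))\le K(1+s_j-s_i)$. Also
$t_j=\max_{1\le i\le j}\{\lfloor\bar t_i\rfloor+1+(j-i)h\}$, and $h/\ell\to0$.
Hence there is $\Delta=Kh\le b$ such that
\begin{equation}\label{E-delay}
\bar t_j\,<\,t_j\,,\qquad t_j+h\,<\,\bar t_j+\Delta\,.
\end{equation}

Call a time $t\in[e,g]$ \emph{free} if it is not strictly between the start and
the end of a refresh. We claim that at free times
\begin{equation}\label{E-free}
\xi_V(t)\,\le\,K\eps^{-1}+(1+\eps t)^Ka^{2(t+\theta)}\,.
\end{equation}
We may assume that $V\ne\varnothing$. Let $\sigma\le t$ be the last time at which
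a refresh ended, so that $\xi_V(\sigma)\le K$. Every refresh started before $t$
has ended by time $\sigma$. If $t-\sigma\le b$, Lemma~\ref{L2.2}(a) gives
$\xi_V(t)\le K\rho(A)^{2b}\le K/\eps$.

Suppose that $t-\sigma>b$. Then $\sigma>\nu b$, since otherwise one of the initial
refreshes would fall due in $[\sigma,t)$. By \eqref{E-delay}, a task with
$\sigma<\bar t_j\le t-\Delta$ was not dropped and did not start a refresh. So it
delivered its packet in $(\bar t_j,\bar t_j+\Delta)$.

Consider the table formed by a reset dated $\nu b$ and the receptions dated
$\bar t_j\le t-\Delta$. By feasibility of the plan, its height at time $t-\Delta$
is at most $\alpha(t-\nu b+\ell)$. Insert a reset dated $\sigma$, and delete the
other rows dated $\sigma$ or earlier. Then pass to the actual dates and to time
$t$, which changes each age by at most $\Delta$. Lemmas~\ref{L3.1} and~\ref{L3.2}
give
\[
\xi_V(t)\,\le\,(1+t)^Ke^{Kh}a^{2(t+\theta+L-\nu b)}\,,
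\]
with $K$ independent of $\nu$. Choose $\nu$ so that
$\eps^{-K}e^{Kh}a^{2(L-\nu b)}\le1$ for small $\eps$. Since
$1+t\le(1+\eps t)/\eps$, this proves \eqref{E-free}.

Each time in $[e,g']$ is free or belongs to a refresh started at a free time, and
at most one refresh starts at any time. By \eqref{E-routine} and \eqref{E-free},
the expectation in (b) is at most
\[
K\sum_{t\ge1}\Prob(g\ge t)\bigl(\eps^{-1}+(1+\eps t)^Ka^{2t}\bigr)\,.
\]
Now use (a), together with $(\lambda_0a^2)^t\le e^{-\eps t}$ and
$1+t/\ell\le(1+\eps t)(1+\frac1{\eps\ell})$.
\end{IEEEproof}

Since $\beta'=\beta+O(1/L)$, we have
\begin{equation}\label{E-psi0}
(\eps L)^{-\beta'}\le K(\eps L)^{-\beta}\,,\qquad
\Psi(0)\le K\eps^{-1}(\eps L)^{-\beta}\le K\Phi\,.
\end{equation}

\subsection{Adding the critical sensor}

\begin{lemma}\label{L5.3}
There is a routine of order $\Phi$ for $J=V\cup I_0$.
\end{lemma}

\begin{IEEEproof}
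Run searches one after another. Let $g_k$ be the duration of search $k\ge1$, and
put $\tau_k=g_1+\dots+g_k$ and $\tau_0=g_0=0$. Search $k+1$ has offset $0$ if
$\kappa=1$, and offset $g_k$ if $\kappa=2$. Group the searches into rounds of $d$.
We stop after the first round in which every search lasts at most $m$ steps, and
write $T=\tau_N$ for the stopping time.

Let $a_*<a$ be the largest of $1$ and the moduli of the modes outside
$V\cup I_{\mathrm c}$. Put $\eta=1/(4K_0)$ and fix $z$ with
\[
a_*^{2\eta}a^{2(1-\eta)}\,<\,z\,<\,a^2\,.
\]
Then $z>a_*^2\ge z_J$. By Lemma~\ref{L5.2}(a), given any past, $\Exp z^{g_k}\le K$,
and $\Exp[z^{g_k};\,g_k>m]\to0$ as $m\to\infty$, uniformly in $\eps$. As in
Lemma~\ref{L5.1}, a large fixed $m$ gives $\Exp z^T\le K$, and hence
\begin{equation}\label{E-tau}
\Exp\sum_{k<N}z^{\tau_k}\,\le\,K\,.
\end{equation}
At time $T$, a refresh has ended within the last $m$ steps, and $d$ packets of
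sensor $0$ have arrived within the last $dm$ steps. So $\xi_J(T)\le K$.

It remains to check the third condition in \eqref{E-routine}. Put $r=1+\xi_J(0)$.
For this estimate we let the searches continue beyond $T$. Let $e_k\ge\tau_k$ be
the end of the opening refresh of search $k+1$. Then $[0,T]$ is covered by
$[0,e_0]$ and the intervals $[e_k,e_{k+1}]$, $0\le k<N$. The first of these
contributes at most $Kr$ to the expected sum. Let $Z_k$ be the sum of $\xi_J$ over
$[e_k,e_{k+1}]$, and write $\Exp_k$ for expectation given the record up to
$\tau_k$.

The modes in $J\setminus(V\cup I_{\mathrm c})$ have error variance at most
$Kra_*^{2t}$ at every time $t$. At time $e_k$ the modes in $V$ have bounded error
variance, and by Lemma~\ref{L2.2}(b) so do their values at time $\tau_k$. Subtract
the estimates of both groups from the packet received at $\tau_k$, $k\ge1$. We
conclude that, from time $e_k$ on,
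\begin{equation}\label{E-decode}
\text{the critical component of the packet at $\tau_k$ is known with error
variance at most }Kra_*^{2\tau_k}\,.
\end{equation}

\emph{Case $\kappa=1$.} The columns of $H_0$ indexed by $I_{\mathrm c}$ are
linearly independent. For a pair this follows from nonresonance, since two outputs
see it. By \eqref{E-decode} if $k\ge1$, and by Lemma~\ref{L2.2}(a) if $k=0$,
\[
\xi_{J\setminus V}(t)\,\le\,Krz^{\tau_k}a^{2(t-\tau_k)}\,,\qquad t\ge e_k\,.
\]
Lemma~\ref{L5.2}(b) gives $\Exp_kZ_k\le Krz^{\tau_k}\Psi(0)$. The event $\{k<N\}$
is determined at time $\tau_k$, so \eqref{E-psi0} and \eqref{E-tau} finish this
case.

\emph{Case $\kappa=2$.} Let $ae^{\pm\mathrm i\varphi}$ be the critical eigenvalues,
and put $\psi(u)=1/\sin^2(u\varphi)$. Nonresonance, applied to the output that
sees this pair at ages $0$ and $u$, gives $|\sin u\varphi|\ge cu^{-K_0}$ for
$u\ge1$. The integers $u\ge0$ with $|\sin u\varphi|\le\delta$ include $0$, and by
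this bound they are at least $c\delta^{-1/K_0}$ apart. So at most
$Kn\delta^{1/K_0}$ of them lie in $[1,n]$. Summing over dyadic $\delta$, we obtain
\begin{equation}\label{E-dioph}
\sum_{u=1}^n\psi(u)^\eta\,\le\,Kn\qquad\text{for all }n\ge1\,.
\end{equation}

Let $k\ge2$. Apply \eqref{E-decode} at $\tau_{k-1}$ and at $\tau_k$, and divide the
second packet by $a^{g_k}$. This gives two linear forms in the critical
coordinates at time $\tau_{k-1}$, each with error variance at most
$Kra_*^{2\tau_{k-1}}$. Their coefficients are bounded, and their determinant has
modulus $c|\sin g_k\varphi|$. Hence
\[
\xi_{I_{\mathrm c}}(t)\,\le\,B_k(t)\df
Kra_*^{2\tau_{k-1}}\psi(g_k)\,a^{2(t-\tau_{k-1})}\,,\qquad t\ge e_k\,.
\]
By Lemma~\ref{L2.2}(a) this also holds for $k=1$. For $k\ge2$ we use the bound
$B_k^\eta B_{k-1}^{1-\eta}$, which equals
\[
Kra_*^{2\tau_{k-2}}\bigl(a_*^{2\eta}a^{2(1-\eta)}\bigr)^{g_{k-1}}
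\psi(g_{k-1})^{1-\eta}\,\psi(g_k)^\eta\,a^{2(t-\tau_{k-1})}\,.
\]
Since $\psi$ grows at most polynomially, the choice of $z$ gives
\[
\xi_{J\setminus V}(t)\,\le\,Krz^{\tau_{k-1}}\psi(g_k)^\eta a^{2g_k}\,
a^{2(t-\tau_k)}\,,\qquad t\ge e_k\,.
\]
For $k=1$ the last inequality follows directly from Lemma~\ref{L2.2}(a). By
Lemma~\ref{L5.2}(b) with $\theta=g_k$,
\[
\Exp_0Z_0\le Kr\Psi(0)\,,\qquad
\Exp_kZ_k\,\le\,Krz^{\tau_{k-1}}\psi(g_k)^\eta a^{2g_k}\Psi(g_k)\quad(k\ge1)\,.
\]
Next we average over $g_k$, using Lemma~\ref{L5.2}(a) with $\ell\ge L$. We have
\[
\Bigl(1+\frac uL\Bigr)\Bigl(1+\frac1{\eps(L+u)}\Bigr)
\,=\,\frac{1+\eps L+\eps u}{\eps L}\,\le\,\frac{2+\eps u}{\eps L}\,.
\]
Therefore
\[
\Exp_{k-1}Z_k\,\le\,Krz^{\tau_{k-1}}\,\eps^{-1}(\eps L)^{-\beta'}
\sum_{u\ge1}e^{-\eps u}(2+\eps u)^{\beta'}\psi(u)^\eta
\,\le\,Krz^{\tau_{k-1}}\Phi\,,
\]
where the sum is at most $K/\eps$ by \eqref{E-dioph} and summation by parts. The
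event $\{k<N\}$ is contained in $\{k-1<N\}$, which is determined at time
$\tau_{k-1}$. Now \eqref{E-tau} completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the upper bound in Theorem~\ref{T3.1}(b)]
Start from the routine of Lemma~\ref{L5.3}. The remaining modes are not seen by
sensor $0$ and satisfy $|a_i|^2\underline\lambda_i<1$. We add them by
Lemma~\ref{L5.1}, as in the proof of part (a). This gives an $I$-routine of order
$\Phi$, and \eqref{E-repeat} yields $J^*(\lambda^\eps)\le K\Phi$.
\end{IEEEproof}

\section{Special Sensor Structures}\label{S6}

\subsection{Disjoint Scalar Sensors}

The next result restricts only the reliable sensors. It applies in particular to
every system with two scalar sensors, and to independent plants with one scalar
sensor each.

\begin{theorem}\label{T6.1}
Suppose that, at a regular point, each reliable sensor has one output and the sets
$I_q$, $q\in\cR$, are disjoint. List the numbers $\alpha_i$, $i\in I_q$, as
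$\alpha_{q,1}\ge\alpha_{q,2}\ge\dotsb$. Then
\[
\beta\,=\,\sum_{q\in\cR:\ \alpha_{q,1}>\alpha}\frac1{\log(1/\zeta_q)}\,
\log\frac{1-\lambda_q}{a^{-2}-\lambda_q}\,,
\]
where $\zeta_q$ is the unique root in $(0,1)$ of
\begin{equation}\label{E-root}
(1-\zeta)\sum_{j=1}^{|I_q|}\alpha_{q,j}\,\zeta^{j-1}\,=\,\alpha\,.
\end{equation}
\end{theorem}

\begin{IEEEproof}
The matching problem splits over the sensors, and the height is the largest of
their separate heights. So $\omega$ is a sum over the sensors, and we may assume
that there is only one, with rates $\alpha_1\ge\dots\ge\alpha_p$. If
$\alpha_1\le\alpha$, no reception is needed. Suppose that $\alpha_1>\alpha$, and
put $\delta_j=\alpha_j-\alpha_{j+1}\ge0$, with $\alpha_{p+1}=0$. Equation
\eqref{E-root} is equivalent to $\sum_j\delta_j\zeta^j=\alpha_1-\alpha$. The left
side increases from $0$ to $\alpha_1$ on $[0,1]$, so there is a unique root
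$\zeta$.

By Lemma~\ref{L3.1}(b) we may replace the reset by a burst, that is, put $s_k=1$
for $-p<k\le0$. Let $s\in[s_k,s_{k+1})$. By the rearrangement inequality, an
optimal $p$-matching pairs $\alpha_j$ with the date $s_{k+1-j}$. An optimal
$(p-1)$-matching omits $\alpha_1$ and pairs $\alpha_{j+1}$ with that date. Hence
$\cE(s)=\sum_j\delta_j(s-s_{k+1-j})$. Feasibility on a nonempty interval
$[s_k,s_{k+1})$ thus means that
\[
(\alpha_1-\alpha)\,s_{k+1}\,\le\,\sum_{j=1}^p\delta_j\,s_{k+1-j}\,.
\]
By induction $s_k\le\zeta^{-k-p}$, and a plan with $k$ receptions is not feasible
beyond $\zeta^{-k-1-p}$. Conversely, the dates $s_k=\zeta^{-k}$, $k\ge1$, satisfy
all the inequalities. So the least number of receptions is
$\log S/\log(1/\zeta)+O(1)$.
\end{IEEEproof}

If a sensor sees one mode, then $\zeta_q=1-\alpha/\alpha_{q,1}$. With
Lemma~\ref{L2.1} and Theorem~\ref{T3.1}, this proves \eqref{E-ex}.

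Modes slower than the critical one can also change the exponent. Let
$A=\operatorname{diag}(4,16,2)$. Suppose that sensor $0$ reads the first
coordinate, and that a lossless sensor reads the sum of the other two. Then
$\zeta=(\sqrt{17}-3)/2$ and $\beta=\log16/\log(1/\zeta)\approx4.80$. Without the
third coordinate the exponent is $\beta=4$.

\subsection{Overlapping Sensors}

\begin{theorem}\label{T6.2}
Let $A=\operatorname{diag}(2,4,\dots,4)$, and let sensor $0$ read the first
coordinate. Suppose that every other sensor is lossless and reads a subset of the
remaining coordinates, one per output, and that these subsets cover them. Let $k$
be the size of a smallest subcover. Then $\beta=2k$ at $\lambda_0=\frac14$. In
particular, computing $\beta$ is NP-hard.
\end{theorem}

\begin{IEEEproof}
The system is nonresonant by Lemma~\ref{L2.1}, the point is regular, and every
price equals $\log4$. The height is $\log4$ times the longest time since a mode in
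$V$ was last read or reset. So a plan is feasible if and only if, at each time
$s$, every mode in $V$ has been read or reset in $[s/2,s]$. Letting $s$ increase
to $2^{j+1}$, we see that the receptions in each interval $[2^j,2^{j+1})$,
$j\ge1$, within the horizon form a cover. Conversely, a smallest cover at each
date $2^j$ is feasible. Hence $\beta=k\log4/\log2$. Computing $k$ is the set cover
problem, which is NP-hard \cite{Karp}.
\end{IEEEproof}

\section{Conclusion}\label{S7}

Under Assumption~\ref{A2.1}, stabilizability is decided one mode at a time, but
the cost near the stability limit is not. At a regular point of the critical
surface, its order is set by the cheapest way to keep the other modes in check
during a long outage of the critical sensor. The loss rate of a sensor that is far
from its own limit can therefore change the exponent, and not only the constant.

The bounds are not uniform as one approaches the edges of the critical surface,
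where several sensors are critical at once. Those points remain to be treated, as
do unstable Jordan blocks, resonant plants, and the dynamic networks of
\cite{HCA}.

\end{document}
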